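# On the Expected Size of the Value Function of a Mixed Integer Linear Optimization Problem with Perturbed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value function of a mixed integer linear optimization problem (MILP) is a minimum of translations of one convex function. We ask how large its description is when the constraint matrix is arbitrary and the costs of the $r$ integer variables are independent random variables with bounded densities. We assume that the continuous variables alone can meet every right-hand side. The bounds involve the number $m$ of constraints and a ratio $\Lambda$ of dual prices to noise. We show that, even without upper bounds on the integer variables, the entire function is a minimum of translated value functions with at most $m$ integer variables each, and that the expected number of terms is $(2mr\Lambda)^{O(m)}$. A bound of the same form holds for the expected maximum density of the points of strict local convexity. Neither bound depends on the encoding length of the matrix, and no higher moment admits such a bound. For binary variables with arbitrary side constraints and fixed $m$, the expected number of these points is $O((r^2\Lambda)^m)$. This order is attained for $\Lambda$ ranging from a constant to an exponential in $r$.

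## 1 Introduction

A description of the value function of a MILP is useful in stochastic and bilevel optimization only if it is small enough to store. Ralphs and Hassanzadeh (2014) showed that the function is obtained by translating one convex polyhedral function to each member of a discrete set $B_{min}$, the *points of strict local convexity*. They observed that this representation is practical when the set is small, but did not estimate its size. It can be exponentially large for binary variables and infinite for general ones.

In this paper, we ask whether large descriptions survive when the costs of the integer variables are subject to noise. The matrix, which usually encodes the structure of a model, is not perturbed.

We consider the value function

$$z(b)=\inf\{c^\top x+c_C^\top y \;:\; Ax+A_Cy=b,\ x\in X,\ y\ge 0\},\qquad b\in\mathbb R^m, \tag{MVF}$$

where $A$ and $A_C$ are rational and $A$ has columns $a_j$, $j\in I=\{1,\dots,r\}$. The set $X$ is either $\mathbb Z^r_+$ or a finite subset of it. We assume that $z>-\infty$. Since the matrices are rational, the infimum is attained when finite (Meyer, 1974). The value function of the *continuous restriction* is

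$$z_C(b)=\inf\{c_C^\top y: A_Cy=b,\ y\ge0\}=\sup_{\nu\in S_D}\nu^\top b,\qquad S_D=\{\nu: A_C^\top\nu\le c_C\}\neq\emptyset .$$

Except in Proposition 2, we make the following assumptions.

- **(A1)** $\|a_j\|_1\le 1$ for all $j\in I$. This can be arranged by scaling the constraints.
- **(A2)** $S_D\subseteq[-L,L]^m$ for some $L>0$. Such an $L$ exists exactly when $z_C$ is finite everywhere (*complete recourse*).
- **(A3)** The costs $c_1,\dots,c_r$ are independent, each with a density bounded by $\phi$.

For example, $c_j$ may be any nominal cost plus noise that is uniform on an interval of length $1/\phi$. We put $\Lambda=L\phi$ and enlarge $\phi$ if necessary so that $\Lambda\ge1$.

**Example 1.** For an integer $M\ge2$ and $\delta\ge0$, consider

$$z(b)=\min\{\delta x_2+y_1+y_2 \;:\; x_1+(1-1/M)x_2+y_1-y_2=b,\ x\in\mathbb Z^2_+,\ y\in\mathbb R^2_+\}.$$

If $\delta>1/M$, then $x_2$ is never used and $B_{min}=\mathbb Z_+$. If $\delta<1/M$, each half-open unit interval beyond $M$ contains between $M/2$ and $M$ members of $B_{min}$. For $\delta$ uniform on $[0,1]$, the second case has probability $1/M$, so the expected number is at most 2 for every $M$. ■

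The probability of a bad cost vector only just offsets its effect in this example. We show that the same balance holds for every matrix.

When $X=\mathbb Z^r_+$, a finite description has to group the translations. Let $\mathcal E$ be the family of sets $E\subseteq I$, including the empty set, whose columns are linearly independent. Let $z_E$ be the value function obtained by deleting the integer variables outside $E$. We denote by $\kappa$ the least number of pairs $(v^i,E_i)\in\mathbb Z^r_+\times\mathcal E$ for which

$$z(b)=\min_{i}\ \big\{c^\top v^i+z_{E_i}(b-Av^i)\big\}\qquad\forall b\in\mathbb R^m. \tag{1.1}$$

The representation of Ralphs and Hassanzadeh (2014) is the case in which every $E_i$ is empty. Each term has at most $m$ integer variables, so for fixed $m$ and rational input it can be evaluated in polynomial time (Lenstra, 1983). We measure the set $B_{min}$ itself by its maximum density

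$$\mu=\sup_{b\in\mathbb R^m}\big|\{p\in B_{min}:\|p-b\|_1\le 1/2\}\big| .$$

The remainder of the paper is organized as follows. Section 2 reviews related work, and Section 3 records basic properties of optimal integer parts. In Section 4, Theorem 1 treats bounded integer variables. Section 5 contains the main result, Theorem 2, which bounds $\mathbb E\kappa$ and $\mathbb E\mu$ by polynomials in $r$ and $\Lambda$ of degree $O(m)$. Section 6 gives lower bounds, and Section 7 draws consequences for the construction of the value function.

## 2 Related Work

The structure of the MILP value function was studied by Blair and Jeroslow (1977), and Blair (1995) gave a closed form for it. Descriptions in which the basic variables are free and the others range over a finite list go back to Gomory (1965) and Wolsey (1981). In the pure integer case they correspond to the *standard pairs* studied by Hoşten and Thomas (1999). The known bounds on such lists grow with the subdeterminants or entries of the matrix once it is scaled to be integral; see also Eisenbrand and Weismantel (2020). Fallah et al. (2024) related value functions to efficient frontiers and extended the construction algorithm to that setting, under a boundedness assumption.

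Assumption (A3) is the model of Beier and Vöcking (2004, 2006) for the smoothed analysis of Spielman and Teng (2004). The closest results count Pareto optima. With $r$ binary variables, one arbitrary objective and $d$ perturbed ones, the expected number is polynomial for fixed $d$ (Röglin and Teng, 2009; Moitra and O'Donnell, 2012). It is $O(r^{2d}\phi^d)$ for quasiconcave densities (Brunsch and Röglin, 2015). These theorems perturb all criteria but one. Here only one of $m+1$ criteria is perturbed, and the continuous restriction takes the place of the missing randomness. Friedlander (2026) gives a smoothed analysis of stability radii, again for binary problems.

For general integer variables, the smoothed bounds we know of grow polynomially with the range $U$ of the variables. This is true of the isolation lemma of Klivans and Spielman (2001) and the analysis of Röglin and Vöcking (2007). It is also true of the bicriteria bound of Beier et al. (2007), who show that a factor $U^2$ is necessary in their model. Theorem 2 has no dependence on the range.

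We borrow several ideas. Lemma 1 is a counting form of the isolation lemma (Mulmuley et al., 1987), close in spirit to its generalization by Röglin and Teng (2009). Its proof adapts the shifting argument of Ta-Shma (2015). Bases of maximum volume are the *barycentric spanners* of Awerbuch and Kleinberg (2008). Lemmas 3 and 4 use Dirichlet's pigeonhole argument, and the recursion in Section 7 is that of Nemhauser and Ullmann (1969).

## 3 Efficient Integer Parts

We first express the objects to be counted by inequalities that are linear in $c$. We use throughout that $z_C$ is subadditive and that $z_C(b)\le L\|b\|_1$.

**Definition 1** *A vector $x\in X$ is* efficient *if*

$$c^\top x\le c^\top x'+z_C(Ax-Ax')\qquad\forall x'\in X. \tag{3.1}$$

*The set of efficient vectors is $S(X)$. The set $B_{min}$ consists of the points $Ax$ for which $x$ is efficient and (3.1) is strict whenever $Ax'\ne Ax$.*

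Thus, at a right-hand side $p\in B_{min}$, every optimal integer part $x$ satisfies $Ax=p$. These are the translations that no representation can omit. When the epigraph of $z_C$ is pointed, this is the set $B_{min}$ of Ralphs and Hassanzadeh (2014).

**Proposition 1**

*i. The integer part of an optimal solution for any right-hand side is efficient.*

*ii. If $x\in S(\mathbb Z^r_+)$ and $v$ is an integer vector with $0\le v\le x$, then $v\in S(X')$ for every $X'\subseteq\mathbb Z^r_+$ containing $v$.*

*iii. If $x\in S(\mathbb Z^r_+)$, then*

$$|c^\top u|\le L\|Au\|_1\qquad\text{for all }u\in\mathbb Z^r\text{ with }|u_j|\le x_j\ \ \forall j\in I. \tag{3.2}$$

*In particular, $|c_j|\le L$ whenever $x_j\ge1$.*

**Proof.** If $x$ is optimal at $b$, then for all $x'\in X$,

$$c^\top x+z_C(b-Ax)\le c^\top x'+z_C(b-Ax')\le c^\top x'+z_C(b-Ax)+z_C(Ax-Ax'),$$

which gives (3.1). For part ii, apply (3.1) with $x'=x-v+v'$ for each $v'\in X'$. For part iii, apply it with $x'=x\pm u$. ■

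## 4 Bounded Integer Variables

We begin with variables of bounded range, a case that we also need in the next section. The cost vectors for which different integer parts are efficient form overlapping sets. The following lemma separates these sets by small translations.

**Lemma 1** *Let $Y\subseteq\{0,\dots,U\}^r$ and $\varepsilon>0$. Let $\Omega_x\subseteq\mathbb R^r$, $x\in Y$, be Borel sets such that*

$$(w-w')^\top(x-x')<\varepsilon\qquad\text{whenever }x\ne x',\ w\in\Omega_x,\ w'\in\Omega_{x'}.$$

*Then $\sum_{x\in Y}\Pr(c\in\Omega_x)\le(1+\phi\varepsilon U)^r$.*

**Proof.** Let $q_j$ be the quantile function of $c_j$. By (A3), $q_j(t)-q_j(t')\ge(t-t')/\phi$ for $t\ge t'$. Put $q(t)=(q_1(t_1),\dots,q_r(t_r))$ and $D_x=\{t\in(0,1)^r:q(t)\in\Omega_x\}$. The volume of $D_x$ is $\Pr(c\in\Omega_x)$.

The sets $D_x-\phi\varepsilon x$ are pairwise disjoint. Otherwise there would be $x\ne x'$, $t\in D_x$ and $t'\in D_{x'}$ with $t-t'=\phi\varepsilon(x-x')$, and then

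$$(q(t)-q(t'))^\top(x-x')\ge\varepsilon\|x-x'\|_2^2\ge\varepsilon .$$

All these sets lie in $(-\phi\varepsilon U,1)^r$, and the result follows by comparing volumes. ■

**Theorem 1 (Bounded Variables)** *For every integer $U\ge1$ and every $X\subseteq\{0,\dots,U\}^r$,*

$$\mathbb E|B_{min}|\le\mathbb E|S(X)|\le e\,(4mr^2U^2\Lambda+1)^m .$$

**Proof.** Let $\rho=1/(2rU\Lambda)$. The points $Ax$ lie in $[-rU,rU]^m$, which we cover by at most $(4mr^2U^2\Lambda+1)^m$ half-open cubes of side $\rho/m$. Fix one cube and let $Y$ be the set of $x\in X$ with $Ax$ in it. Let $\Omega_x$ be the polyhedron of cost vectors for which $x$ is efficient.

For $x,x'\in Y$, $w\in\Omega_x$ and $w'\in\Omega_{x'}$, adding the two instances of (3.1) gives

$$(w-w')^\top(x-x')\le2L\|Ax-Ax'\|_1<2L\rho .$$

By Lemma 1 with $\varepsilon=2L\rho$, the expected number of efficient members of $Y$ is at most $(1+1/r)^r\le e$. ■

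## 5 A Short Formula for the General Case

We now remove the bounds on the variables. We state the main result first and then prove it through four lemmas.

**Theorem 2 (Short Representation)** *Let $X=\mathbb Z^r_+$ and assume (A1)–(A3). There is an absolute constant $K$ such that*

*i. $\mathbb E\kappa\le(Km^{15}r^8\Lambda^6)^m$; and*

*ii. $\mathbb E\mu\le(Km^{17}r^8\Lambda^7)^m$.*

The starting point is that a nonbasic variable can take a value near $2^s$ only if its reduced cost is $O(2^{-s})$. This alone is not enough, for two reasons. Each scale $s$ could contribute a constant to the expectation, and there are infinitely many scales. Moreover, the contributions of different variables could multiply. Lemma 3 resolves the first difficulty and Lemma 4 the second.

We write $\langle w\rangle$ for the $\ell_\infty$ distance from $w$ to the nearest integer vector. Let $E\in\mathcal E$, and let $T\subseteq I\setminus E$ index columns in the span of $A_E$. For $j\in T$, define $d_j\in\mathbb R^E$ and the reduced cost $\bar c_j$ by

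$$a_j=A_Ed_j,\qquad\bar c_j=c_j-c_E^\top d_j .$$

A vector $x_T$ of positive integers is *admissible for $E$* if

$$\Big|\sum_{j\in T}u_j\bar c_j\Big|\le2mL\,\Big\langle\sum_{j\in T}u_jd_j\Big\rangle\qquad\text{for all }u\in\mathbb Z^T\text{ with }\sum_{j\in T}\frac{|u_j|}{x_j}\le1. \tag{5.1}$$

**Lemma 2** *Let $x\in S(\mathbb Z^r_+)$ and let $J$ be a subset of its support. There is $E\subseteq J$ such that the columns of $A_E$ are a basis of the span of $A_J$ and $x_{J\setminus E}$ is admissible for $E$.*

**Proof.** Among the vectors $x_ja_j$, $j\in J$, choose a basis of their span whose parallelepiped has maximum volume. Let $E$ be its index set and $T=J\setminus E$. Replacing $x_ia_i$ by $x_ja_j$ multiplies the volume by $x_j|d_{ji}|/x_i$, where $d_{ji}$ is component $i$ of $d_j$. Hence $x_j|d_{ji}|\le x_i$ for $i\in E$ and $j\in T$.

Given $u$ as in (5.1), put $w=\sum_ju_jd_j$ and round each component to a nearest integer to obtain $p\in\mathbb Z^E$. Then $|w_i|\le x_i$, and so $|p_i|\le x_i$. We may therefore apply (3.2) to the vector that equals $u$ on $T$, $-p$ on $E$ and zero elsewhere. This gives

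$$\Big|\sum_{j\in T}u_j\bar c_j+c_E^\top(w-p)\Big|\le L\|A_E(w-p)\|_1\le L\|w-p\|_1 .$$

Since $|c_i|\le L$ for $i\in E$ and $\|w-p\|_1\le m\langle w\rangle$, (5.1) follows. ■

For a real vector $d$ with at most $m$ components and an integer $s\ge0$, let

$$g_d(s)=\min_{k\in\{1,\dots,2^s\}}\frac{2^s\langle kd\rangle}{k}.$$

Taking $k=2^s$ shows that $g_d(s)\le1/2$. The next lemma shows that $g_d$ is much smaller at all but a few scales, whatever $d$ is.

**Lemma 3** $\sum_{s\ge1}\sqrt{g_d(s)}\le12m$.

**Proof.** We claim that, for each integer $l\ge0$, at most $2ml$ indices $s\ge1$ satisfy $g_d(s)>3\cdot2^{-l}$. Otherwise there are $ml+1$ such indices of equal parity. The numbers $2^{s-1}$, for these indices, have $2^{ml+1}$ distinct subset sums.

Divide the unit torus into at most $2^{ml}$ cubes of side $2^{-l}$. Two subset sums $k'>k''$ place $k'd$ and $k''d$ in the same cube, so $k=k'-k''$ satisfies $\langle kd\rangle\le2^{-l}$. Let $s$ be the largest index in which the two subsets differ. The smaller terms sum to less than $2^{s-1}/3$, so $2^s/3\le k\le2^s$. Thus $g_d(s)\le3\cdot2^{-l}$, a contradiction.

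Now list any finite number of the values $g_d(s)$ in decreasing order. By the claim, those in positions $2ml+1,\dots,2m(l+1)$ are at most $3\cdot2^{-l}$. The sum of their square roots is therefore at most $2\sqrt3\,m\sum_{l\ge0}2^{-l/2}\le12m$. ■

**Lemma 4** *Let $U\ge21m^2$ be a power of two and $\beta=21m^2/U$. Fix $E$ and $T$ as above and let $t=|T|$. Conditionally on $c_E$, the expected number of admissible vectors $x_T$ with all components at least $U$ is at most*

$$(34m^2\Lambda)^t\,\beta^{\max\{t-3m,\,0\}} .$$

**Proof.** Fix integers $s_j\ge\log_2U$ and consider the $\prod_j2^{s_j}$ vectors with $2^{s_j}\le x_j<2^{s_j+1}$ for all $j\in T$. If one of them is admissible, then the vector with components $\gamma_j=2^{s_j}\bar c_j/(2mL)$ lies in the deterministic set

$$P_s=\Big\{\gamma\in\mathbb R^T:\ \Big|\sum_j2^{-s_j}u_j\gamma_j\Big|\le\Big\langle\sum_ju_jd_j\Big\rangle\ \text{ for all }u\in\mathbb Z^T\text{ with }\sum_j2^{-s_j}|u_j|\le1\Big\}.$$

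Given $c_E$, the $\gamma_j$ are independent with densities at most $2m\Lambda\,2^{-s_j}$. These vectors therefore contribute at most $(2m\Lambda)^t\operatorname{vol}(P_s)$ to the expectation. We bound the volume in two ways.

First, the vectors $u$ with one nonzero component give $|\gamma_j|\le g_{d_j}(s_j)\le1/2$ on $P_s$. Hence

$$\operatorname{vol}(P_s)\le\prod_{j\in T}2g_{d_j}(s_j). \tag{5.2}$$

Second, let $Q=\lfloor U/(3m)\rfloor\ge U/(6m)$, and let $J\subseteq T$ have $3m$ elements. Consider the $(Q+1)^{3m}$ points $\sum_{j\in J}n_j(2^{s_j}/U)d_j$ with $n\in\{0,\dots,Q\}^J$. Two of them lie in the same cube of side $Q^{-3}$ of the torus. Taking their difference yields a nonzero $n\in\{-Q,\dots,Q\}^J$ such that the integers $u_j=n_j2^{s_j}/U$ satisfy $\langle\sum_{j\in J}u_jd_j\rangle\le Q^{-3}$. Also $\sum_{j\in J}2^{-s_j}|u_j|\le3mQ/U\le1$. On $P_s$ we therefore have

$$\Big|\sum_{j\in J}n_j\gamma_j\Big|\le U/Q^3 .$$

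Choose $j$ with $n_j\ne0$. Once the other coordinates are fixed, $\gamma_j$ is confined to an interval of length at most $2U/Q^3\le\beta^2$.

Delete this $j$ from $T$ and repeat as long as more than $3m$ indices remain. Each new inequality involves none of the coordinates deleted before it, and the remaining coordinates lie in $[-1/2,1/2]$. Integrating in the order of deletion gives

$$\operatorname{vol}(P_s)\le\beta^{2\max\{t-3m,\,0\}}. \tag{5.3}$$

Finally, bound $\operatorname{vol}(P_s)$ by the geometric mean of (5.2) and (5.3), and sum over all $s$. The sum factors over $j\in T$, and $\sum_{s\ge1}\sqrt{2g_{d_j}(s)}\le17m$ by Lemma 3. ■

For the second part of Theorem 2, we must also count the points within one term of (1.1), because the lattice generated by $A_E$ can be very dense. We use the following theorem of Henk (2002). If a lattice of rank $k\ge1$ has successive minima $\sigma_1,\dots,\sigma_k$ with respect to a norm, then it has at most $2^{k-1}\prod_i\lfloor2/\sigma_i+1\rfloor$ points of norm at most one.

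**Lemma 5** *For $E\in\mathcal E$, let*

$$\mu_E=\sup_{b\in\mathbb R^m}\big|\{x\in S(\mathbb Z^E_+):\|A_Ex-b\|_1\le1/2\}\big|,$$

*which depends only on $c_E$. Then $\mathbb E\mu_E\le(1272\,m^2\Lambda)^m$.*

**Proof.** For $x\in S(\mathbb Z^E_+)$, choose a basis of $\mathbb R^m$ of maximum volume from the vectors $x_ja_j$, $j\in E$, together with the $m$ unit vectors. Every vector in this list has coordinates in $[-1,1]$ with respect to the chosen basis. There are at most $4^m$ possible choices of indices. Fix one, let $F\subseteq E$ index the chosen columns, and count only the vectors $x$ that lead to this choice.

*The variables outside $F$.* For $j\in E\setminus F$, write $a_j=A_Fd_j+h_j$ with $h_j$ in the span of the chosen unit vectors, and put $\bar c_j=c_j-c_F^\top d_j$. Then $x_j|d_{ji}|\le x_i$ for $i\in F$, and $x_j\|h_j\|_1\le m$. For $1\le k\le x_j$, the rounding argument of Lemma 2 gives $k|\bar c_j|\le2mL\langle kd_j\rangle+kL\|h_j\|_1$. So either $x_j=0$ or, with $s=\lfloor\log_2x_j\rfloor$,

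$$x_j\|h_j\|_1\le m\qquad\text{and}\qquad|\bar c_j|\le2mL\,2^{-s}g_{d_j}(s)+L\|h_j\|_1 .$$

Let $N_j$ be the number of nonnegative integers $x_j$ that satisfy this alternative. Given $c_F$, the $N_j$ are independent. By Lemma 3 and $g_{d_j}\le1/2$,

$$\mathbb E[N_j\mid c_F]\le1+2\Lambda\Big(2m\sum_{s\ge0}g_{d_j}(s)+m\Big)\le53m^2\Lambda .$$

*The variables in $F$.* Let $D=\{u\in\mathbb Z^F:\|A_Fu\|_1\le1\}$. Two vectors that are counted in the same ball and agree outside $F$ differ by a member of $D$. For $u\in D$, the point $A_Fu$ is a convex combination of unit vectors and their negatives. Its coordinates in the chosen basis therefore lie in $[-1,1]$, that is, $|u_i|\le x_i$ for $i\in F$. By (3.2), there is nothing to count unless the event

$$\Omega=\{\,|c_F^\top u|\le L\|A_Fu\|_1\ \text{ for all }u\in D\,\}$$

occurs.

Let $\sigma_1,\dots,\sigma_k$ be those successive minima of $A_F\mathbb Z^F$ in the $\ell_1$ norm that are at most one. They are attained by linearly independent $u^1,\dots,u^k\in D$. These integer vectors have a $k\times k$ minor of absolute value at least one, so the numbers $c_F^\top u^i$ have joint density at most $\phi^k$. Thus $\Pr(\Omega)\le\prod_{i\le k}2\Lambda\sigma_i$. By Henk's theorem, $|D|\le6^m/\prod_{i\le k}\sigma_i$.

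In every ball, the count is at most $\mathbf 1_\Omega\,|D|\prod_jN_j$. Its expectation is at most $6^m(2\Lambda)^k(53m^2\Lambda)^{|E\setminus F|}\le(318m^2\Lambda)^m$. Summing over the $4^m$ choices completes the proof. ■

**Proof of Theorem 2.** Put $H=34m^2r\Lambda$. Let $U$ be the power of two with $21m^2H\le U<42m^2H$, so that $\beta\le1/H$ in Lemma 4. For $E\in\mathcal E$, let $V_E$ be the set of $v\in\mathbb Z^r_+$ with $v_E=0$ that have the following two properties, where $T=\{j:v_j\ge U\}$ and $R=I\setminus(E\cup T)$.

- The columns of $A_T$ lie in the span of $A_E$, and $v_T$ is admissible for $E$.
- $v_R\in S(\{0,\dots,U\}^R)$.

Let $x$ be efficient. Apply Lemma 2 with $J=\{j:x_j\ge U\}$ to obtain $E$, and let $v$ be $x$ with the components in $E$ set to zero. By Proposition 1(ii), $v\in V_E$. Hence

$$S(\mathbb Z^r_+)\subseteq\bigcup_{E\in\mathcal E}\ \bigcup_{v\in V_E}\big(v+\mathbb Z^E_+\big). \tag{5.4}$$

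Each term of the form used in (1.1) is the value function of a restriction, and so bounds $z$ from above. By Proposition 1(i), for each $b$ one of the terms given by (5.4) attains $z(b)$. Therefore $\kappa\le\sum_E|V_E|$. Since also $x_E\in S(\mathbb Z^E_+)$ for every efficient $x$, we have $\mu\le\sum_E\mu_E|V_E|$.

For fixed $E$ and $T$, the first property depends only on $c_{E\cup T}$ and the second only on $c_R$. Lemma 4 and Theorem 1 now give

$$\mathbb E\big[\,|V_E|\ \big|\ c_E\big]\le\sum_{t\ge0}\frac{H^t\beta^{\max\{t-3m,0\}}}{t!}\cdot e\,(5mr^2U^2\Lambda)^m\le e^2H^{3m}(5mr^2U^2\Lambda)^m .$$

Part i follows from $|\mathcal E|\le(r+1)^m$ and $U\le1428\,m^4r\Lambda$. The bound just displayed is uniform in $c_E$, so part ii follows from Lemma 5. ■

## 6 Lower Bounds

We next examine how far these results can be improved. In the two theorems below, we suppose that $S_D$ contains a cube $\nu+[-\ell,\ell]^m$ with $\ell>0$, and we put $\lambda=\ell\phi$. Such a cube exists exactly when the epigraph of $z_C$ is pointed. For a fixed continuous restriction, $\lambda$ is a constant multiple of $\Lambda$, and for $z_C=L\|\cdot\|_1$ we may take $\lambda=\Lambda$.

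In both proofs, it suffices to exhibit members of $B_{min}$ for $z_C=\ell\|\cdot\|_1$. Indeed, $z_C(b)\ge\nu^\top b+\ell\|b\|_1$, so the inequalities of Definition 1 carry over after $\nu^\top a_j$ is added to each $c_j$. The function $\ell\|\cdot\|_1$ is separable. We can therefore build an instance with one constraint and take $m$ independent copies, one for each row. The resulting set $B_{min}$ contains the product of the $m$ one-dimensional sets.

**Theorem 3 (Binary Variables)** *Let $n=\lfloor r/m\rfloor$ and $16\le\lambda\le2^{n/8}$. There is an instance with $0\in X\subseteq\{0,1\}^r$ and uniformly distributed costs for which $\mathbb E|B_{min}|\ge(\alpha n^2\lambda)^m$, where $\alpha>0$ is an absolute constant.*

**Proof.** We use one constraint and $n$ variables with costs uniform on $[0,1/\phi]$. If $n\lambda<6656$, then $n^2\lambda$ is bounded by an absolute constant and $X=\{0\}$ suffices. Otherwise, let $M=2^k$ be the largest power of two not exceeding $n\lambda/6656$. Then $k\le n/4$.

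For $0\le i<k$, group $i$ consists of $n_i=\lceil n/(8(i+1)^2)\rceil$ variables with coefficient $2^i/M$, at most one of which may equal one. These groups use at most $k+n/4\le n/2$ variables. A last group consists of $h=\lfloor n/2\rfloor$ unrestricted binary variables with coefficient 1. Any remaining variables are fixed at zero.

Let $\gamma_i$ be the least cost in group $i$, so that $\mathbb E\gamma_i\le8(i+1)^2/(\phi n)$. The values of $Ax$ are the numbers $p/M$ with $p\in\{0,\dots,(h+1)M-1\}$. The least cost $f(p)$ of reaching $p/M$ is the sum of the $\gamma_i$ over the nonzero binary digits $i<k$ of $p$, plus the $\lfloor p/M\rfloor$ least costs in the last group.

Let $D_i(p)$ be the distance from $p$ to the nearest integer $p'$ with $\lfloor p'/2^i\rfloor\ne\lfloor p/2^i\rfloor$. Since $D_i(p)\le2^i$, we have $|\lfloor p/2^i\rfloor-\lfloor p'/2^i\rfloor|\le|p-p'|/D_i(p)$ for all $p'$. Therefore

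$$f(p)-f(p')\le|p-p'|\,G(p),\qquad G(p)=\sum_{i<k}\frac{\gamma_i}{D_i(p)}+\frac1{\phi D_k(p)} .$$

It follows that $p/M\in B_{min}$ whenever $G(p)<\ell/M$.

Choose $p$ uniformly and independently of the costs. In each block of $2^i$ consecutive integers, $D_i$ takes each value at most twice. Hence $\mathbb E[1/D_i(p)]\le2(i+1)2^{-i}$ and $\Pr(D_k(p)\le M/8)\le1/4$. Since $\sum_{i\ge0}(i+1)^32^{-i}=52$, the sum over $i<k$ in $G(p)$ has expectation at most $832/(\phi n)$. By Markov's inequality, with probability at least $1/2$,

$$G(p)<\frac{3328}{\phi n}+\frac8{\phi M}\le\frac\ell M .$$

Thus $\mathbb E|B_{min}|\ge(h+1)M/2\ge n^2\lambda/53248$. ■

For a fixed continuous restriction and $\lambda$ in this range, Theorem 1 with $U=1$ is therefore tight in both $r$ and $\phi$. The next result extends Example 1. It shows that the degree in Theorem 2 must be linear in $m$, and that the expectation cannot be replaced by a higher moment.

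**Theorem 4 (General Variables)** *Let $n=\lfloor r/(2m)\rfloor\ge1$ and $\lambda\ge16$. For every integer $M\ge n\lambda/4$, there is an instance with $X=\mathbb Z^r_+$ and uniformly distributed costs for which*

$$\Pr\Big(\min\{\kappa,\mu\}\ge\big(\tfrac M{4m}\big)^m\Big)\ge\big(\tfrac{n\lambda}{16M}\big)^m .$$

*In particular, $\mathbb E\kappa$ and $\mathbb E\mu$ are at least $(n\lambda/(64m))^m$. For every $\epsilon>0$, both $\mathbb E\kappa^{1+\epsilon}$ and $\mathbb E\mu^{1+\epsilon}$ tend to infinity with $M$.*

**Proof.** For one constraint, take $n$ variables with coefficient 1 and $n$ with coefficient $1-1/M$. Let $c_j=a_j\xi_j$ with $\xi_j$ uniform on $[0,2/\phi]$. Variables left over after $m$ copies receive zero columns and positive costs.

Let $\xi'$ and $\xi''$ be the least $\xi_j$ of the first and second kinds, and consider the event $0<\xi''-\xi'<\ell/(2M)$. With probability $1/2$ we have $\xi'<\xi''$. Given this and the value of $\xi'$, the $\xi_j$ of the second kind are independent and uniform on $[\xi',2/\phi]$. With $\theta=\lambda/(4M)\le1/n$, the event thus has probability at least $\frac12(1-(1-\theta)^n)\ge n\lambda/(16M)$.

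Suppose it occurs, and put $\delta=(1-1/M)(\xi''-\xi')$. Let $x$ use $k\le M/2$ units of the cheapest variable of the second kind and any number of units of the cheapest variable of the first kind. Let $x'\in\mathbb Z_+^r$ use $k'$ units of the second kind in total. Since $\xi'\le\ell/2$,

$$c^\top x'+\ell|Ax-Ax'|-c^\top x\ \ge\ (k'-k)\delta+\tfrac\ell2|Ax-Ax'| .$$

If $k'\ge k$, the right-hand side is nonnegative, and it is positive when $Ax'\ne Ax$. If $k'<k$, reduction modulo 1 gives $|Ax-Ax'|\ge(k-k')/M$, so it is again positive. Hence $Ax\in B_{min}$, and $[M,M+1)$ contains at least $M/2$ such points.

If the event occurs in all $m$ copies, then $[M,M+1)^m$ contains at least $(M/2)^m$ members of $B_{min}$. This cube is covered by $m^m$ balls of radius $1/2$ in the $\ell_1$ norm, which gives the bound on $\mu$. In any representation (1.1), each of these points lies in some set $Av^i+A_{E_i}\mathbb Z^{E_i}_+$. Such a set has at most $2^m$ points in the cube, because $E_i$ contains at most one column from each copy. Thus $\kappa\ge(M/4)^m$. ■

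Finally, complete recourse is exactly the condition under which the density can be bounded.

**Proposition 2** *If $z_C$ is not finite everywhere, then $\mathbb E\mu$ is unbounded over the instances with $X=\mathbb Z_+$ that satisfy (A1) and (A3).*

**Proof.** Take $d$ with $\|d\|_1=1$ and $z_C(d)=\infty$, and take $\nu\in S_D$. Let $a_1=\eta d$, where $0<\eta\le1$ and $\eta|\nu^\top d|<1$, and let $c_1$ be uniform on $[1,1+1/\phi]$. For $x'<x$, the right-hand side of (3.1) is infinite. For $x'>x$, it exceeds the left-hand side by at least $(x'-x)(c_1-\nu^\top a_1)>0$. Hence $B_{min}=a_1\mathbb Z_+$ and $\mu\ge1/\eta$. Now let $\eta$ tend to zero. ■

## 7 Algorithms for Construction

We close with two consequences for computation. The cutting plane algorithm of Ralphs and Hassanzadeh (2014) maintains the minimum $\bar z$ of the translations $c^\top x+z_C(\cdot-Ax)$ found so far, starting from $x=0$. In each iteration, it adds a maximizer of $\bar z(Ax)-c^\top x$ over $X$, as long as the maximum is positive.

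**Corollary 1** *If $0\in X\subseteq\{0,1\}^r$, the cutting plane algorithm adds at most $e(4mr^2\Lambda+1)^m$ points in expectation. On the instances of Theorem 3, it adds at least $(\alpha n^2\lambda)^m-1$ in expectation.*

**Proof.** By subadditivity, $\bar z(Ax)\le\bar z(Ax')+z_C(Ax-Ax')$. If (3.1) fails for $x$ and $x'$, then $x'$ has a larger gap than $x$. So every point added is a new member of $S(X)$, and Theorem 1 applies. At termination, $\bar z(Ax)\le c^\top x$ for all $x\in X$. By Definition 1, a translation has then been placed at every member of $B_{min}$. ■

For $X=\mathbb Z^r_+$, the following procedure constructs the value function on all of $\mathbb R^m$. The only optimization problems it solves are linear ones, namely evaluations of $z_C$.

**Algorithm**

1. Compute the reduced cost $\bar c_j$ for every $E\in\mathcal E$ and every $j\notin E$ with $a_j$ in the span of $A_E$. Let $U$ be the largest of 1 and the numbers $\lfloor mL/|\bar c_j|\rfloor$.
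2. Let $Y_0=\{0\}$. For $j=1,\dots,r$:
   - form the candidates obtained by setting component $j$ of a member of $Y_{j-1}$ to one of $0,\dots,U$;
   - let $Y_j$ be the set of candidates that satisfy (3.1) against all other candidates.
3. Return formula (1.1) with the pairs $(v,E)\in Y_r\times\mathcal E$.

**Theorem 5 (Algorithm for Construction)** *Under (A1)–(A3), the algorithm returns the value function with probability one. For $0<\delta<1$, with probability at least $1-\delta$, it uses $(2mr\Lambda/\delta)^{O(m^2)}$ arithmetic operations and evaluations of $z_C$.*

**Proof.** Almost surely no reduced cost vanishes, so $U$ is finite. Let $X_{j,U}=\{0,\dots,U\}^j\times\{0\}^{r-j}$. We show by induction that $Y_j=S(X_{j,U})$. Setting component $j$ of a member of $S(X_{j,U})$ to zero yields a member of $S(X_{j-1,U})$, so every member of $S(X_{j,U})$ is a candidate. Any other candidate $x$ violates (3.1) against an integer part that is optimal over $X_{j,U}$ at $Ax$. That integer part is itself a candidate, by Proposition 1(i).

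Let $x\in S(\mathbb Z^r_+)$ and apply Lemma 2 to its whole support. For $j\notin E$ in the support, (5.1) with $u_j=x_j$ and all other components zero gives $x_j|\bar c_j|\le mL$. Hence $x_j\le U$. By Proposition 1(ii), $x\in v+\mathbb Z^E_+$ for some $v\in Y_r$, so the formula returned is correct.

Step 1 computes at most $r(r+1)^m$ reduced costs, each with density at most $\phi$. Thus $U$ exceeds $U_0=\lceil4mr(r+1)^m\Lambda/\delta\rceil$ with probability at most $\delta/2$. By Theorem 1 and Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_{U'=1}^{U_0}\sum_{j=1}^r|S(X_{j,U'})|\le\frac{2e\,rU_0}{\delta}\,(4mr^2U_0^2\Lambda+1)^m .$$

Round $j$ of Step 2 makes at most $(U+1)^2|Y_{j-1}|^2$ comparisons, and the bound follows. ■

## 8 Conclusion

We have studied the size of the discrete representation of the MILP value function under complete recourse and random costs. For a fixed number of constraints, the function has a description whose expected size is polynomial in the number of integer variables and in $\Lambda$. The description is valid for all right-hand sides, and its bound depends neither on the range of the variables nor on the encoding length of the matrix. For binary variables with side constraints, we have determined the worst-case order of the expected size in the range of Theorem 3, and with it the expected number of iterations of the cutting plane algorithm.

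Two gaps remain. For general integer variables, the exponent of $r$ lies between $m$ and $8m$, and we have not determined it. In addition, Theorem 5 bounds the running time in probability only. We do not know whether the representation of Theorem 2 can be constructed in expected time $(2mr\Lambda)^{O(m)}$.

## References

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114.

Beier, R., Röglin, H., and Vöcking, B. (2007). The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In *Proceedings of IPCO*, pages 53–67.

Beier, R. and Vöcking, B. (2004). Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69(3):306–329.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881.

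Blair, C. (1995). A closed-form representation of mixed-integer program value functions. *Mathematical Programming*, 71(2):127–136.

Blair, C. and Jeroslow, R. (1977). The value function of a mixed integer program: I. *Discrete Mathematics*, 19(2):121–138.

Brunsch, T. and Röglin, H. (2015). Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 62(1).

Eisenbrand, F. and Weismantel, R. (2020). Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1).

Fallah, S., Ralphs, T. K., and Boland, N. L. (2024). On the relationship between the value function and the efficient frontier of a mixed integer linear optimization problem. arXiv:2303.00785.

Friedlander, M. P. (2026). Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

Gomory, R. E. (1965). On the relation between integer and noninteger solutions to linear programs. *Proceedings of the National Academy of Sciences*, 53(2):260–265.

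Henk, M. (2002). Successive minima and lattice points. *Rendiconti del Circolo Matematico di Palermo, Serie II, Supplemento*, 70:377–384.

Hoşten, S. and Thomas, R. R. (1999). Standard pairs and group relaxations in integer programming. *Journal of Pure and Applied Algebra*, 139:133–157.

Klivans, A. and Spielman, D. (2001). Randomness efficient identity testing of multivariate polynomials. In *Proceedings of STOC*, pages 216–223.

Lenstra, H. W. (1983). Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548.

Meyer, R. R. (1974). On the existence of optimal solutions to integer and mixed-integer programming problems. *Mathematical Programming*, 7:223–235.

Moitra, A. and O'Donnell, R. (2012). Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing*, 41(5):1266–1284.

Mulmuley, K., Vazirani, U., and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113.

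Nemhauser, G. and Ullmann, Z. (1969). Discrete dynamic programming and capital allocation. *Management Science*, 15(9):494–505.

Ralphs, T. K. and Hassanzadeh, A. (2014). On the value function of a mixed integer linear optimization problem and an algorithm for its construction. COR@L Technical Report 14T-004, Lehigh University.

Röglin, H. and Teng, S.-H. (2009). Smoothed analysis of multiobjective optimization. In *Proceedings of FOCS*, pages 681–690.

Röglin, H. and Vöcking, B. (2007). Smoothed analysis of integer programming. *Mathematical Programming*, 110(1):21–56.

Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463.

Ta-Shma, N. (2015). A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity*, TR15-080.

Wolsey, L. A. (1981). The b-hull of an integer program. *Discrete Applied Mathematics*, 3(3):193–201.
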